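\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Logarithmic Typical Age of Gossip Without Timestamps in Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that updates a fully connected gossip network of $n$ nodes, each of which stores one packet. Comparing timestamps gives age of order $\log n$, but one node that forges timestamps can raise the age to order $n$. We show that logarithmic age does not require timestamps. Each node remembers which packets it has received, accepts and relays a packet that is new to it, and falls silent when it hears a duplicate. This rule uses no headers, clocks, identities or parameters. We prove that its typical age is $\Theta(\log n)$: in large networks, the long-run fraction of nodes with age above $A\log n$ is at most a constant times a negative power of $A$. The bound survives $n/\log^3 n$ infected nodes that replay packets they obtained from the source. It also survives a bounded number of adaptive nodes that record and replay gossip with bounded memory. We assume that packet contents cannot be forged and that the adversary does not choose its recipients. If, in addition, the nodes use a common clock to fall silent periodically, the expected age is $\Theta(\log n)$ against every such adversary with bounded total storage.
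\end{abstract}

\section{Introduction}

Gossip lets simple devices track a changing source without central coordination. Whenever a packet arrives, the receiver must choose between it and the packet already in its buffer. Timely gossip protocols make this choice by comparing timestamps or version numbers, so every node relies on a label supplied by other nodes. In this work, we ask whether a network can stay fresh when its packets carry no such label.

Classical work on gossip concerns the time needed to deliver given messages. A single rumor reaches $n$ nodes in $O(\log n)$ rounds \cite{karp}, and rules under which spreaders lose interest after redundant contacts go back to \cite{daley,demers}. When many messages compete for the same contacts, fast dissemination is obtained by coding in \cite{deb} and by priorities among numbered pieces in \cite{sanghavi}. Byzantine nodes are handled without signatures in \cite{malkhi,minsky}, but these protocols need sender identities and need each update to start at several honest nodes. In our setting, each update starts at only one node.

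For a changing source, the natural metric is the age of information, the time since the stored packet was generated. Yates \cite{yates1,yates2} shows that keeping the fresher packet gives age $\Theta(\log n)$ in a fully connected network. General graphs are treated through first passage percolation in \cite{fpp}, and \cite{survey} surveys the area. Kaswan and Ulukus \cite{ku1} show how much this result depends on honest labels. One node that marks stale packets as current, an attack called \emph{timestomping}, raises the expected age to order $n$. So does a meddler in the middle (MITM) on a single source link. A unidirectional ring confines the damage \cite{ku2}, but its age is of order $\sqrt n$ even without an attack.

Simply ignoring timestamps does not help. If nodes accept every packet, then tracing a stored packet backward follows one node at a time, and the age is of order $n$, as it is without gossip.

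In this paper, we replace the comparison of timestamps by the duplicate test familiar from flooding. A node relays the last packet it received if that packet was new to it, and is silent otherwise. Theorem~\ref{thm:main} shows that the typical age in the fully connected network is then $\Theta(\log n)$, which is the best possible order. To our knowledge, this is new even without an adversary. The theorem covers both attacks of \cite{ku1}, as well as adaptive replay attacks with limited recording capacity. It bounds the fraction of stale nodes, and we do not prove a logarithmic bound on the expected age for this clock-free rule. Theorem~\ref{thm:mean} gives that bound when nodes also fall silent periodically and the adversary has bounded storage.

The difficulty is that an old packet can overwrite a fresh one, so the minimum-age recursions of \cite{yates1,yates2} and the representation of \cite{fpp} do not apply. Packets behave like strains of an epidemic that compete for hosts, and each has its own immune population. A packet that stops near its epidemic threshold could linger and return much later. We show that few packets do so. Pooled together, they would form a population that is nearly critical and that gains extra growth from each young member, and this population would outgrow the network. Comparing strains through a common death rate is the idea behind competitive exclusion in ecology \cite{hardin}. Here we apply it to a pool chosen with hindsight.

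\section{System Model and Drift Characterization}

The source sends a newly generated packet to each of the $n$ nodes as a Poisson process of rate $\theta/n$. Each node contacts each other node as an independent Poisson process of rate $1/\nu$, where $\nu=n-1$. The unit of time is thus the mean time between contacts of a node. The constant $\theta>0$ is arbitrary, and \cite{ku1} has $\theta=1$. We write $L=\log n$, and $X_j(t)$ for the true age of the packet stored at node $j$.

Packets can be tested for equality, but reveal nothing about when they were generated. A node is either \emph{talking}, in which case it sends a packet at each of its contacts, or \emph{silent}. A regular node stores one packet and keeps an unbounded list of fingerprints, assumed collision-free, of all packets it has received. It follows the \emph{novelty rule}:
\begin{itemize}
\item On receiving a packet that is not on its list, it \emph{accepts} it: it stores that packet and talks, sending that packet.
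\item On receiving a packet that is on its list, it keeps its stored packet and falls silent.
\end{itemize}
At time $0$, all regular nodes are silent and store a common packet of age zero.

An adversary controls a fixed set of $f\geq0$ infected nodes. Knowing the entire past of the network, it decides at all times which of them talk and which stored packets they send. It does not know future contacts, and so does not know the next recipient. As in \cite{ku1}, it cannot create or alter packet contents. A packet is \emph{infected} or \emph{regular} according to the node to which the source sent it. The adversary may keep all infected packets forever. It may also record regular packets as they arrive at $k\leq f$ designated infected nodes, into a shared memory that holds $K$ packets.

The node capture attack of \cite{ku1} has $f=1$ and $k,K\leq1$, and its most damaging form has $k=K=0$. The MITM attack is covered with $f=k=K=1$ by counting the attacked node as infected.

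Call a talking regular node a \emph{relay}. Let $I_p(t)$ be the number of relays of packet $p$, let $U_p(t)$ be the number of regular nodes that have not received $p$, and let $S(t)$ be the number of silent nodes. Define
\begin{align}
s=\frac{S}{\nu},\qquad \phi_p=1+\frac{\theta}{n}-\frac{U_p}{\nu}.
\end{align}
Both lie in $[0,2]$ for large $n$. The \emph{exposure} $\phi_p$ increases by $1/\nu$ at each acceptance of $p$ through gossip. For a regular packet, it starts at $f/\nu+\theta/n$.

A relay of $p$ creates new relays of $p$ at rate $U_p/\nu$. It stops relaying $p$ at its next reception, whether or not the received packet is new. This happens at rate $1-s+\theta/n$, which is the same for all relays. The net growth rate per relay is therefore $s-\phi_p$. For a set $\cA$ of packets, which we call a \emph{pool}, $Z=\sum_{p\in\cA}I_p$ moves by steps of $\pm1$, at rates $R^\pm$ that satisfy
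\begin{align}\label{eq:pool}
R^+-R^-=\sum_{p\in\cA}I_p(s-\phi_p)+\iota,\qquad R^-\leq2Z.
\end{align}
Here $\iota\in[0,\theta+f]$ is the rate at which the source and the infected nodes create relays of the pool. Hence, a test function $F(Z)$ has drift
\begin{align}\label{eq:drift}
&(R^+-R^-)\big(F(Z+1)-F(Z)\big)\nonumber\\
&\quad+R^-\big(F(Z+1)-2F(Z)+F(Z-1)\big).
\end{align}

Besides Dynkin's formula, we use three standard facts.
\begin{itemize}
\item A nonnegative supermartingale ever exceeds $z$ times its initial value with probability at most $1/z$ (Ville's inequality).
\item A counting process is a unit rate Poisson process evaluated at its integrated intensity \cite{bremaud}.
\item For a measurable $E\subset\mathbb{R}$, the endpoints of the intervals in which $E$ has density above $\kappa$ form a set of measure at most $2|E|/\kappa$ (the Hardy--Littlewood maximal inequality).
\end{itemize}
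Long-run averages are denoted by
\begin{align}
\av{Y}=\limsup_{T\to\infty}\frac1T\int_0^T\E[Y(t)]\,dt.
\end{align}

\section{Age Scaling Without Timestamps}

Let $\Phi_x(t)$ be the fraction of regular nodes with $X_j(t)>x$.

\begin{theorem}\label{thm:main}
Suppose $(k+1)f\leq n/\log^3n$ and $K\leq n$, and let
\begin{align}
\Lambda=(k+1)\log n+K.
\end{align}
There is a constant $C$, depending only on $\theta$, such that for every $A\geq1$, all $n\geq n_0(A,\theta)$ and every adversary, the novelty rule satisfies
\begin{align}\label{eq:main}
\av{\Phi_{A\Lambda}}\leq CA^{-1/144}.
\end{align}
Conversely, under any rule that uses these contacts, $\mathbb{P}(X_j(t)\leq\log n-z)\leq\theta e^{-z}$ for all $z\geq0$ and $t>\log n$.
\end{theorem}

The typical age is thus $\Theta(\log n)$ whenever $k=O(1)$ and $K=O(\log n)$. This includes the network without an adversary. It also includes $n/\log^3n$ simultaneous copies of the worst attack of \cite{ku1}. We have not optimized the exponent in (\ref{eq:main}).

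The proof shows that there are usually enough silent nodes, that few packets live long, and that nodes accept packets frequently. Throughout, $c$ and $C$ are positive constants that depend only on $\theta$. The number $\delta>0$ is fixed and sufficiently small in terms of $\theta$, and $n$ is sufficiently large in terms of $\delta$ and $\theta$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over time and over adversaries.

\subsection{Fraction of Silent Nodes}

Let $y_a=\frac1n\sum_{p:\phi_p\leq a}I_p$ be the fraction of nodes that relay packets of exposure at most $a$.

\begin{lemma}\label{lem:silent}
$\av{\ind\{s<\delta\}}\leq C\delta$.
\end{lemma}

\begin{IEEEproof}
Each packet is accepted through gossip at most $8\delta\nu+1$ times while its exposure is at most $8\delta$. Such acceptances occur at total rate at least $ny_{8\delta}/2$, and packets are born at rate $\theta$. Therefore, $\av{y_{8\delta}}\leq C\delta$.

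Let $\beta=\frac1n\sum_pI_p$, so that $s=1-\beta+o(1)$, and let $w=(\beta-1+2\delta)^+\leq2\delta$. When $w>0$, (\ref{eq:pool}) bounds the drift of $\beta$ by
\begin{align}
s-8\delta(\beta-y_{8\delta})+o(1)\leq-4\delta+8\delta y_{8\delta}.
\end{align}
The jumps of $\beta$ have size $1/n$ and total rate at most $n+\theta$. Hence, the bounded test function $w^2$ has drift at most $-8\delta w+32\delta^2y_{8\delta}+2/n$. Averaging over time gives $\av{w}\leq C\delta^2$. Finally, $s<\delta$ implies $w\geq\delta/2$.
\end{IEEEproof}

\subsection{Lifetime of Packets}

A regular packet is \emph{alive} while it has a relay or is in the memory of the adversary. Once it is not alive, it is never sent again.

\begin{lemma}\label{lem:life}
Regular packets that stay alive for longer than $3\delta^{-8}\Lambda$ are born at a long-run expected rate of at most $C\delta$.
\end{lemma}

\begin{IEEEproof}
Set
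\begin{align}
\eta=\delta^3,\quad W=\Lambda\delta^{-4},\quad J=\lceil\delta^{-4}\rceil,\quad M=\lceil\delta^{-6}\rceil.
\end{align}
Window $i$ is $[t_i,t_{i+1}]$, where $t_i=iW$. Its \emph{threshold} $\sigma_i$ is the largest number for which
\begin{align}\label{eq:threshold}
\int_t^{t_{i+1}}(\sigma_i-s)\leq\eta W\quad\text{for all }t\in[t_i,t_{i+1}].
\end{align}
Note that $0\leq\sigma_i\leq3$. All packets in this proof are regular. We show that few packets survive a window with exposure above its threshold, while almost all packets that survive their birth window exceed its threshold by $\eta$.

\emph{Step 1: Packets above the threshold die.} Say that $p$ \emph{violates} window $i$ if it was born in the preceding $J$ windows, $\phi_p(t_i)>\sigma_i$, and $p$ is alive at $t_{i+1}$. We claim that the expected number of such packets is at most $C\delta W$.

Fix a time $t$ in the window. By (\ref{eq:pool}), the process $I_p(u)\exp(\int_t^u(\phi_p-s))$, stopped as soon as $p$ is in the memory, is a nonnegative martingale that starts at a value at most $n$. It exceeds $n^6$ with probability at most $n^{-5}$. Apply this with $t$ on a grid of unit mesh. Since $\Lambda\leq2n$, the expected number of packets for which any of these bounds fails is at most $\theta JW(W+1)n^{-5}=o(1)$.

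For every other packet, $\int(\phi_p-s)\leq6L+2\leq7L$ over each subinterval on which it is alive and outside the memory. Suppose that such a packet violates the window, and that during the window it is recorded $\ell_p$ times and spends time $m_p$ in the memory. Since $\phi_p$ is nondecreasing and $\sigma_i$ is maximal, some $t$ satisfies
\begin{align}
\frac{\Lambda}{\delta}=\eta W<\int_t^{t_{i+1}}(\phi_p-s)\leq7L(1+\ell_p)+2m_p.
\end{align}
Thus, $7L\ell_p+2m_p\geq\Lambda/(2\delta)$. On the other hand, $\E\sum_p\ell_p\leq kW$ and $\sum_pm_p\leq KW$. The expected number of violating packets is therefore at most $14\delta W+o(1)$.

\emph{Step 2: A growth bound for all pools.} Let $\cA$ be a set of at least $K+M$ packets that are born in window $i$ and are alive at its end. Let $t_\cA$ be the birth time of its $(K+M)$th member. We claim that, with probability $1-o(1)$, all such sets simultaneously satisfy
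\begin{align}\label{eq:growth}
\int_{t_\cA}^{t_{i+1}}r\leq C\eta W,\qquad r=s-\frac1Z\sum_{p\in\cA}I_p\phi_p.
\end{align}

With probability $1-o(1)$, at most $2\theta W$ packets are born in the window. Number them in order of birth, and first fix a set $\cA$ of indices in $[1,2\theta W]$. Take $F(z)=z^{-\alpha}$ with $\alpha=1/\eta$. For $z\geq M$, its first difference is $-(\alpha/z)F(z)(1+O(\alpha/z))$ and its second difference is $O(\alpha^2/z^2)F(z)$. Since $\alpha/M\leq\eta$ and $|r|\leq2$, (\ref{eq:pool}) and (\ref{eq:drift}) show that
\begin{align}
Z(t)^{-\alpha}\exp\Big(\alpha\int_{t_\cA}^t(r-C\eta)\Big)
\end{align}
is a supermartingale until $Z<M$. By Ville's inequality and a union bound over at most $2^{2\theta W}$ sets, with probability at least $1-e^{-W}$ none of these processes grows by a factor above $e^{(2\theta+1)W}$.

If all members of $\cA$ are alive at $t_{i+1}$, then $Z\geq M$ on $[t_\cA,t_{i+1}]$, because at most $K$ members are in the memory at any time. Taking logarithms and using $Z\leq n$ gives $\int r\leq C\eta W+(2\theta+1)\eta W+L$. As $L\leq\eta W$, this proves (\ref{eq:growth}). By the Cauchy--Schwarz inequality, the exceptional event accounts for only $o(W)$ births in expectation.

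\emph{Step 3: Survivors overshoot.} Let $H_i$ be the time in window $i$ during which $s<\delta$. Consider the packets that are born in the window, are alive at its end, and have $\phi_p(t_{i+1})\leq\sigma_i+\eta$. We claim that their expected number is at most $C\delta W+C\E H_i$. We split them into two pools. Since $K+M\leq\delta W$, it suffices to count the members born after $t_\cA$ in each pool.

\emph{Case 1: $\phi_p(t_{i+1})\leq\delta/2$.} For this pool, $r\geq\delta/2-\delta\ind\{s<\delta\}$, so (\ref{eq:growth}) gives
\begin{align}
t_{i+1}-t_\cA\leq2H_i+C\delta^2W.
\end{align}
The number of births in $(t,t_{i+1}]$ exceeds $\theta(t_{i+1}-t)$ by an amount whose maximum over $t$ has mean $O(\sqrt W)$, by Doob's inequality. This proves the claim for this pool.

\emph{Case 2: $\delta/2<\phi_p(t_{i+1})\leq\sigma$, where $\sigma=\sigma_i+\eta$.} Every member has $\sigma-\phi_p\geq0$ throughout the window, and $\sigma-\phi_p\geq\delta/4$ while $\phi_p\leq\delta/4$. Using $Z\leq n$,
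\begin{align}
r\geq s-\sigma+\frac{\delta}{4n}\sum_{p\in\cA}I_p\ind\{\phi_p\leq\delta/4\}.
\end{align}
By (\ref{eq:threshold}), the integral of $s-\sigma$ over $[t_\cA,t_{i+1}]$ is at least $-2\eta W$. Put $\mu_p=\frac1n\int_{t_i}^{t_{i+1}}I_p\ind\{\phi_p\leq\delta/4\}$. Then (\ref{eq:growth}) gives
\begin{align}\label{eq:mass}
\sum_{p\in\cA\text{ born after }t_\cA}\mu_p\leq C\delta^2W.
\end{align}

Each member is accepted at least $\delta n/5$ times while $\phi_p\leq\delta/4$. The infected nodes make at most $fW$ transmissions in the window in expectation. Hence, only $o(W)$ packets in expectation are sent $\delta n/10$ times by them. Every other member is sent at least $\delta n/10$ times by relays while $\phi_p\leq\delta/4$, and these transmissions have integrated intensity $n\mu_p$. For a given packet, the probability that this happens with $\mu_p<\delta/20$ is $o(1)$, by the Poisson time change. Thus, all but $o(W)$ members in expectation have $\mu_p\geq\delta/20$, and (\ref{eq:mass}) proves the claim.

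\emph{Step 4: Thresholds cannot keep rising.} A packet born in window $i$ that lives longer than $3\delta^{-8}\Lambda\geq(J+1)W$ survives the next $J$ windows. Unless it was counted in Step 1 or Step 3,
\begin{align}
\sigma_i+\eta<\phi_p(t_{i+1})\leq\sigma_{i'}\quad\text{for all }i<i'\leq i+J.
\end{align}
Call window $i$ \emph{low} if $\sigma_i+\eta<\sigma_{i'}$ for all these $i'$. Among any $J$ consecutive windows, the thresholds of successive low windows increase by more than $\eta$. There are therefore at most $4/\eta\leq4\delta J$ of them. Each window contains at most $2\theta W$ births, apart from an excess of mean $o(W)$. Births in low windows thus have long-run rate at most $C\delta$. Adding the counts of Steps 1 and 3, and averaging $H_i$ by Lemma~\ref{lem:silent}, completes the proof.
\end{IEEEproof}

\subsection{Time Between Acceptances}

Rare old packets could still matter if they remained stored for a long time. We now show that the time $D_j(t)$ since the last acceptance at node $j$, or since time $0$ if there was none, is typically bounded independently of $n$.

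\begin{lemma}\label{lem:gap}
The long-run average fraction of regular nodes with $D_j>\delta^{-8}$ is at most $C\sqrt\delta$.
\end{lemma}

\begin{IEEEproof}
Let $G(t)=\int_0^ts$, $c_0=\min\{1,\theta/4\}$ and $\kappa=c_0/6$. Call $t$ \emph{good} if $\{s<\delta\}$ has density at most $\kappa$ in every interval of $[0,\infty)$ with endpoint $t$ and length at most $L^2$. By Lemma~\ref{lem:silent} and the maximal inequality, the long-run fraction of times that are not good is at most $C\delta$. At a good time $t$,
\begin{align}\label{eq:good}
|G(u)-G(t)|\geq\delta|u-t|/2\quad\text{for }|u-t|\leq L^2.
\end{align}

\emph{Step 1: The pool of recent packets.} Fix a time $b$, and let $Z$ count the relays of the regular packets born after $b$. Let $\bar\phi$ be the largest exposure among these packets, or zero if there are none. Put $g(u)=G(u)-G(b)$, $T_1=3L/\delta$, and, in this proof, $M=\lceil12/\delta\rceil$. Define
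\begin{align}\label{eq:rho}
\rho=\frac{sZ+\theta/2}{Z+M+1}-\frac{5Z}{(Z+M)^2}.
\end{align}
We claim that, on an event $E_b$ of probability at least $1-C\delta$, the following hold for all $u\in[b,b+T_1]$:
\begin{align}
Z(u)&\leq\delta^{-2}e^{g(u)}\quad\text{as long as }\int_b^ue^{-g}<2/\delta,\label{eq:upper}\\
\bar\phi(u)&\leq\frac3n\int_b^uZ+o(1/L),\label{eq:expo}\\
Z(u)+M&\geq\delta M\exp\Big(\int_b^u(\rho-\bar\phi)\Big).\label{eq:lower}
\end{align}

For (\ref{eq:upper}), stop $Ze^{-g}$ when it exceeds $\delta^{-2}$, when $\int e^{-g}$ reaches $2/\delta$, or at $b+T_1$. Let $\zeta$ be the first time a pool packet is recorded. The drift of $Ze^{-g}$ is at most $e^{-g}(\theta+f\ind\{u\geq\zeta\})$. Recordings have intensity at most $kZ/\nu$, so the expectation of $e^{-g(\zeta)}$, on the event that $\zeta$ precedes the stopping time, is at most $kT_1\delta^{-2}/\nu$. Since $g$ is nondecreasing, the stopped process has mean at most
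\begin{align}
\frac{2\theta}{\delta}+\frac{fkT_1^2}{\delta^2\nu}=\frac{2\theta}{\delta}+o(1).
\end{align}
Markov's inequality gives (\ref{eq:upper}).

For (\ref{eq:expo}), the number $Q$ of acceptances of pool packets has intensity at most $Z+\theta+f$. Hence, $\exp(Q-2\int(Z+\theta+f))$ is a supermartingale, and $Q\leq2\int(Z+\theta+f)+L$ at all times with probability at least $1-1/n$. Now use $\bar\phi\leq(f+Q)/\nu+\theta/n$ and $f\leq n/L^3$.

For (\ref{eq:lower}), the source gives $\iota\geq\theta/2$. By (\ref{eq:drift}), the test function $F=1/(Z+M)$ has drift
\begin{align}\label{eq:inverse}
-\frac{(R^+-R^-)F}{Z+M+1}+\frac{2R^-F}{(Z+M)^2-1}\leq-(\rho-\bar\phi)F,
\end{align}
and Ville's inequality applies.

We also record three bounds that follow from (\ref{eq:rho}):
\begin{align}
\rho&\geq-\frac2M,\qquad\rho\geq s-\frac{CM}{Z+M},\label{eq:rho1}\\
\rho&\geq\frac{\delta Z/2+\theta/4-5Z/M}{Z+M}\geq\frac{c_0}{M}\quad\text{if }s\geq\delta.\label{eq:rho2}
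\end{align}
If $b$ is good, the first and third of these give $\int_b^u\rho\geq c_0(u-b)/(2M)$.

\emph{Step 2: The pool becomes large on time.} Suppose that $b$ and $t$ are good, that $E_b$ holds, and that
\begin{align}\label{eq:match}
G(t)-G(b)=L-7\log(1/\delta).
\end{align}
We claim that
\begin{align}\label{eq:young}
\int_t^{t+\delta^{-3}}y_\delta\geq\delta^4.
\end{align}

By (\ref{eq:good}) at $b$, we have $t-b\leq2L/\delta$, and the condition in (\ref{eq:upper}) holds throughout. By (\ref{eq:good}) at $t$, for $u\in[b,t]$,
\begin{align}
Z(u)&\leq\delta^5ne^{-\delta(t-u)/2},\\
\bar\phi(u)&\leq6\delta^4e^{-\delta(t-u)/2}+o(1/L).
\end{align}
After time $t$, (\ref{eq:expo}) gives $\bar\phi\leq10\delta^4\leq\delta$ until $\frac1n\int_t^uZ$ reaches $\delta^4$. It is therefore enough to show that this value is reached by time $t'=t+\delta^{-3}$.

Suppose it is not. Then $\int_b^{t'}\bar\phi\leq12\delta^3+10\delta+o(1)\leq1$. By (\ref{eq:lower}), for $u\in[b,t']$,
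\begin{align}
\frac{M}{Z(u)+M}\leq\min\big\{1,\ \delta^{-1}e^{1-c\delta(u-b)}\big\}.
\end{align}
The integral of the right side is at most $C\delta^{-1}\log(1/\delta)$. Using (\ref{eq:lower}) again, now with the second bound in (\ref{eq:rho1}), we get
\begin{align}
\log(Z(t')+M)&\geq g(t')-C\delta^{-1}\log(1/\delta)\nonumber\\
&\geq L+\tfrac12\delta^{-2}-C\delta^{-1}\log(1/\delta).
\end{align}
For small $\delta$ this contradicts $Z+M\leq2n$, which proves (\ref{eq:young}).

\emph{Step 3: Most times qualify.} For every good $t\geq L^2$, there is a first time $b(t)<t$ that satisfies (\ref{eq:match}). Let $\cB\subset[0,T]$ be the set of times $b$ that are not good or for which $E_b$ fails. Since $G$ is nondecreasing and $2$-Lipschitz, a change of variables gives
\begin{align}
\int_0^Ts(t)\ind\{b(t)\in\cB\}\,dt\leq|G(\cB)|\leq2|\cB|.
\end{align}
Also, $\limsup_T\E|\cB|/T\leq C\delta$. The times with $b(t)\in\cB$ and $s(t)\geq\sqrt\delta$ thus have long-run fraction at most $C\sqrt\delta$. By Lemma~\ref{lem:silent}, so do the times with $s(t)<\sqrt\delta$. Hence, (\ref{eq:young}) fails on a long-run fraction of at most $C\sqrt\delta$ of times.

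Let $h=\delta^{-8}$. By Markov's inequality, for all but a fraction $C\sqrt\delta$ of times $t$, at least half of the points of $[t-h,t-\delta^{-3}]$ satisfy (\ref{eq:young}). Integrating (\ref{eq:young}) over these points gives
\begin{align}\label{eq:Y}
Y:=\int_{t-h}^ty_\delta\geq\delta^3\cdot\delta^4\cdot\frac h4=\frac1{4\delta}.
\end{align}

\emph{Step 4: Most nodes accept.} Let $y^{(j)}$ be the part of $y_\delta$ due to packets that node $j$ has already received. Node $j$ accepts packets with intensity at least $y_\delta-y^{(j)}$. A packet of exposure at most $\delta$ has been received by at most $2\delta n$ regular nodes, so $\sum_jy^{(j)}\leq2\delta ny_\delta$. Therefore, at most $4\delta n$ nodes have $\int_{t-h}^ty^{(j)}>Y/2$.

Under (\ref{eq:Y}), every other regular node has integrated acceptance intensity at least $1/(8\delta)$ on $[t-h,t]$. For a given node, the probability of reaching this intensity without an acceptance is at most $e^{-1/(8\delta)}$. The fraction in the lemma is thus at most $C\sqrt\delta+5\delta+e^{-1/(8\delta)}\leq C\sqrt\delta$.
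\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $A$ is large. Set $\delta_2=(4/A)^{1/8}$, $\delta_1=\delta_2^{1/9}$ and $h=\delta_1^{-8}$, so that $h\leq A\Lambda/4$ for large $n$. Suppose $X_j(t)>A\Lambda$ and $D_j(t)\leq h$. Then, in the last $h$ time units, node $j$ accepted either an infected packet or a regular packet that lived longer than $3A\Lambda/4=3\delta_2^{-8}\Lambda$.

A node accepts each packet at most once, and infected packets are born at rate $\theta f/n=o(1)$. Lemma~\ref{lem:gap} with $\delta_1$ and Lemma~\ref{lem:life} with $\delta_2$ now give
\begin{align}
\av{\Phi_{A\Lambda}}\leq C\sqrt{\delta_1}+h\big(C\delta_2+o(1)\big)\leq CA^{-1/144}.
\end{align}

For the converse, the expected number of nodes that can reach $j$ through a chain of contacts in the last $u$ time units is at most $e^u$. The source updates are independent of the contacts, so $\mathbb{P}(X_j(t)\leq x)\leq\frac\theta n\int_0^xe^u\,du$ for $0\leq x<t$. Taking $x=\log n-z$ completes the proof. \hfill$\blacksquare$

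\section{Expected Age With Periodic Silence}

Theorem~\ref{thm:main} does not control how much very rare, very old packets contribute to the expected age. A common clock lets us control this, still without any label on packets. We add to the novelty rule that all regular nodes fall silent at every multiple of a period $P$, keeping their stored packets and lists. In this section, the adversary may record at all its nodes, but it stores at most $B$ packets in total, infected ones included.

\begin{theorem}\label{thm:mean}
There are constants $C_1$ and $C$, depending only on $\theta$, such that for large $n$, $f\leq n/10$ and $P=C_1(\log n+B)$, every regular node satisfies
\begin{align}
\av{X_j}\leq C(B+1)(\log n+B).
\end{align}
\end{theorem}

The node capture and MITM attacks of \cite{ku1} have $B=1$ and $B=2$, respectively. Together with the converse in Theorem~\ref{thm:main}, this gives expected age $\Theta(\log n)$ under both, in place of order $n$.

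\begin{IEEEproof}
Condition on the past at the start of a period. Call packets born in this period \emph{new}, and earlier ones \emph{old}. Let $Z$ and $N$ count the relays of new and old packets. At most $B$ old packets can circulate, so at most $Bn$ relays of old packets are created in the period. These relays stop at total rate at least $N(N-1)/\nu$. The expected time with $N\geq\nu/4$ is therefore at most $CB$.

Let $\tau$ be the time until new packets have been accepted $n/10$ times in total, capped at $P$. Before $\tau$, each relay of a new packet creates relays at rate at least $0.8$ and stops at rate at most $N/\nu+0.3$. Hence,
\begin{align}
R^+-R^-\geq(1/2-N/\nu)Z+\theta/2.
\end{align}
Use the computations in (\ref{eq:inverse}) and (\ref{eq:rho2}) with $1/4$ in place of $\delta$ and $M=48$, together with $\log x\geq1-1/x$. They show that $\log(Z+48)$ has drift at least $c$ when $N<\nu/4$, and at least $-2$ otherwise. Dynkin's formula gives $\E\tau\leq C(L+B)$. For large $C_1$, it follows that $\mathbb{P}(\tau<P)\geq0.99$.

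Until node $j$ accepts a new packet, its intensity of doing so is at least that of any other regular node. The probability that the first $\lceil n/10\rceil$ acceptances all occur, and all occur elsewhere, is thus at most $(1-1/n)^{n/10}<0.91$. So $j$ accepts a packet in each period with conditional probability at least $0.08$. Consequently, $\E D_j(t)\leq CP$, and each accepted packet stays stored for a conditional expected time of at most $CP$.

When $j$ accepts $p$, the age of $p$ is at most $P(1+a_p)$, where $a_p$ is the number of period boundaries across which the adversary has carried $p$ so far. Thus, $X_j\leq D_j+P+Pa_p$ while $j$ stores $p$. Each packet is accepted at most once, so the sum of $a_p$ over the acceptances at $j$ before time $T$ is at most $BT/P$. Therefore,
\begin{align}
\int_0^T\E X_j(t)\,dt\leq CPT+P\cdot\frac{BT}{P}\cdot CP,
\end{align}
which proves the theorem.
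\end{IEEEproof}

\section{Conclusion}

We studied timely gossip in a fully connected network whose nodes cannot tell which of two packets is newer. We showed that recognizing duplicates is enough for a typical age of $\Theta(\log n)$. The rule has no timestamps to manipulate, and its guarantee persists under replay of stale packets by an adversary with bounded recording capacity. With periodic silence and bounded adversarial storage, the expected age is $\Theta(\log n)$ as well. These results rely on unforgeable contents, random recipients and unbounded fingerprint lists. It remains open whether the expected age is logarithmic without periodic silence, and how short the lists can be made.

\end{document}
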